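# A Nearly Optimal Stochastic Eigensolver for Partitioned Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric matrix can be fed to a stochastic eigensolver by cutting it into $L$ column blocks and sampling one block per iteration. By symmetry, the sampled block is also a block of rows. We ask whether this second reading of the same data helps, and settle the question up to logarithmic factors. Let $\nu$ be the root mean square of the spectral norms of the blocks, $\lambda_k\ge 0$ the $k$-th largest eigenvalue, and $\tau$ a small eigengap. With columns alone, or rows alone, finding the top $k$ eigenvectors takes $\tilde\Theta(\sqrt{\nu/\tau})$ passes in the worst case. With both, it takes $\tilde\Theta(\nu/\sqrt{(\lambda_k+\nu)\tau})$ passes, a saving of order up to $L^{1/4}$. Our algorithm, TSVR-EIGS, uses rows to measure the error made in sampling columns. Its pass count from a warm start does not involve the dimension, the stable rank or the negative spectrum, and grows only polylogarithmically with $k$. The lower bounds hold for all adaptive randomized algorithms.

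## 1 INTRODUCTION

Spectral clustering, kernel approximation and many other tasks require the leading invariant subspace of a symmetric matrix $A\in\mathbb R^{n\times n}$, that is, a solution of

$$\max_{X\in\mathrm{St}(n,k)}\tfrac12\,\mathrm{tr}(X^\top AX),\qquad \mathrm{St}(n,k)=\{X\in\mathbb R^{n\times k}:X^\top X=I\}.\tag{1}$$

Variance reduced solvers assume a decomposition $A=\frac1L\sum_i\tilde A_i$. In PCA it comes with the data. Xu, Ke and Gao (2017) considered the case where only $A$ is given, and obtained the decomposition for their SVRRG-EIGS algorithm by partitioning: $\tilde A_i=LA\Pi_i$, where $\Pi_i$ projects onto the $i$-th block of coordinates.

Their analysis treats these pieces as an arbitrary finite sum. However, a solver that has loaded $A\Pi_i$ can apply its transpose $\Pi_iA$ at the same cost. The transpose alone is just another unbiased sample, so it is not evident that anything can be gained. We ask how many block reads Problem (1) requires, and whether using each block in both directions lowers that number. Our contributions are the following.

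- We introduce two-sided variance reduction (TSVR). The resulting eigensolver needs $\tilde O(1+\nu/\sqrt{(\lambda_k+\nu)\tau})$ passes.
- We prove that no randomized algorithm improves on this rate for small $\tau$, even on positive semidefinite matrices with a warm start.
- We prove that the optimal rate with only columns, or only rows, is $\tilde\Theta(\sqrt{\nu/\tau})$. Thus no choice of retraction, vector transport or momentum lets a solver of the SVRRG-EIGS type reach the two-sided rate when $\lambda_k\gg\nu$.

## 2 RELATED WORK

Shamir (2016) and Xu et al. (2017) proved local linear convergence for $k\ge1$, with epochs of length proportional to $\tau^{-2}$. Garber et al. (2016) obtained global, accelerated rates for $k=1$ by combining shift-and-invert with SVRG. Allen-Zhu and Li (2016) extended such rates to $k>1$ by deflation. For a dense positive semidefinite matrix, single columns and $k=1$, these results give $\tilde O(1+\sqrt{\nu/\tau})$ passes, the best published bound we know in these parameters. Our one-sided upper bound is their argument in block form, and we claim little novelty for it. Later work exploits coordinate updates (Wang et al., 2017), numerical sparsity (Gupta and Sidford, 2018) and sample reuse (Jin et al., 2025). Bhattacharjee et al. (2026) approximate eigenvectors from sampled columns at a cost polynomial in the inverse accuracy.

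TSVR draws on three earlier ideas: recursive gradient estimation (Nguyen et al., 2017), joint row and column sampling for saddle point problems (Balamurugan and Bach, 2016), and the iterated Galerkin method, which gains accuracy by applying the operator once more (Sloan, 1976).

Simchowitz et al. (2018) proved lower bounds for eigensolvers that use full matrix-vector products. Zhou and Gu (2019) proved lower bounds of order $L^{3/4}$ for linear-span methods on general sums of nonconvex functions. Neither result covers sums that come from a partition. We use a support argument in the style of Carmon et al. (2020), on a tree instead of a chain. Its extension to all algorithms builds on the rotation argument of Chewi et al. (2023).

## 3 PRELIMINARIES

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, and let $U$ hold the top $k<n$ eigenvectors. We assume known bounds
$$\lambda_k\ge\lambda\ge0,\qquad\lambda_k-\lambda_{k+1}\ge\tau>0.$$
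Error is measured by $\Theta(X)=k-\|U^\top X\|_F^2$. The start $X_0\in\mathrm{St}(n,k)$ satisfies $\sigma_{\min}(U^\top X_0)\ge\zeta>0$. For example, $\Theta(X_0)<1/2$ allows $\zeta=1/\sqrt2$.

Unmarked norms are Euclidean or spectral, and $\|x\|_M^2=x^\top Mx$. Arithmetic is exact. With target error $\epsilon$ and failure probability $\iota$, the notation $\tilde O$ hides polylogarithmic factors in $L,k,\nu/\tau,1/\zeta,1/\epsilon,1/\iota$. It hides no dependence on $n$.

### 3.1 BLOCK QUERIES

Let $\Pi_1+\dots+\Pi_L=I$ be coordinate projectors. Given $i$ and a matrix $Z$, a *column query* returns $A\Pi_iZ$ and a *row query* returns $\Pi_iAZ$. The *width* of a query is the number of columns of $Z$. A *pass* is $L$ queries, enough to compute $AZ$. A *one-sided* algorithm uses a single type of query throughout, and a *two-sided* algorithm may use both. SVRRG-EIGS on column blocks is one-sided.

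We are given positive bounds $c_i\ge\|A\Pi_i\|$. Put
$$\nu^2=\frac1L\sum_ic_i^2,\qquad\beta=\sqrt L\,\nu,\qquad h=\begin{cases}\nu&\text{one-sided},\\ \nu^2/(\lambda+\nu)&\text{two-sided}.\end{cases}$$
By Cauchy–Schwarz, $\|A\|\le\beta$. Expansion in the eigenbasis gives
$$\tau\,\Theta(X)\le\mathrm{tr}(U^\top AU)-\mathrm{tr}(X^\top AX)\le2\beta\,\Theta(X).\tag{2}$$
Let $D$ equal $(\beta^2/c_i^2)\Pi_i$ with probability $c_i^2/\beta^2$. Then
$$\mathbb E D=I,\qquad\mathbb E\|A(D-I)z\|^2\le\mathbb E\|ADz\|^2\le\beta^2\|z\|^2.\tag{3}$$
Below, $D_0,D_1,\dots$ are independent copies of $D$.

### 3.2 SHIFTED SYSTEMS

Let $V$ have fewer than $k$ orthonormal columns. Put $Q=I-VV^\top$, and let $C$ be the restriction of $QAQ$ to $\mathcal S=\mathrm{range}(Q)$. We will solve systems on $\mathcal S$ of the form
$$Mx^\star=b,\qquad M=\mu I-C\succeq\gamma I,\quad\gamma>0.\tag{4}$$
After one pass to compute $AV$, a row query gives $\Pi_iQAz=\Pi_iAz-\Pi_iV(AV)^\top z$.

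We use the following result of Frostig et al. (2015, Theorem 1.1).

**Acceleration theorem.** *Let $F$ be $\gamma$-strongly convex and $h\ge2\gamma$. Suppose a randomized routine, started at any $x_0$, reduces the expected suboptimality of $F+\frac h2\|\cdot-x_0\|^2$ by the factor $4((2h+\gamma)/\gamma)^{3/2}$. Then $O(\sqrt{h/\gamma}\log c)$ calls reduce the expected suboptimality of $F$ by any factor $c\ge2$.*

## 4 TSVR

Each epoch begins with a pass that computes the residual at the snapshot. We may therefore take the snapshot to be $0$ and the residual to be $b$. SVRG then reads
$$x_{t+1}=x_t+\alpha(b-\mu x_t+QAD_tx_t),\qquad x_0=0.\tag{5}$$
Its noise can fall on the small eigenvalues of $M$, where it is amplified most. This leads to epochs of length proportional to $\gamma^{-2}$.

We instead move $x$ with a velocity $v$, and keep an estimate $w$ of $Cx$ from column queries applied to $v$. A row query reveals the error $\xi=Cx-w$ *exactly* on one block. From these readings we build a control variate $s$ that relaxes toward $C(2I-C)^{-1}\xi$, in units where $\mu=1$. At that value of $s$,
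$$Cx-(w+s)=2M(I+M)^{-1}\xi.$$
The factor $M$ suppresses the error on the slow directions. The factor $(I+M)^{-1}$ keeps large negative eigenvalues of $A$ from amplifying it.

**Algorithm 1** TSVR (one epoch, $\mu=1$)

**Require:** $b$, $m=\lceil14400\beta^2/\gamma\rceil$, $\alpha=1/(30\beta\sqrt m)$

1. Set $x_0=v_0=w_0=s_0=0$.
2. For $t=0,\dots,m-1$, compute
$$\begin{aligned}
x_{t+1}&=x_t+\alpha v_t,\\
v_{t+1}&=v_t+\alpha(b-x_t+w_t+s_t),\\
w_{t+1}&=w_t+\alpha\,QAD_tv_t,\\
s_{t+1}&=s_t+\alpha\big(QAD_t(Cx_t-w_t+s_t)-2s_t\big).
\end{aligned}$$
3. Return $\bar x=\frac1m\sum_{t<m}x_t$.

An iteration makes one row query and two column queries, all to the same block. All iterates lie in $\mathcal S$.

## 5 TSVR-EIGS

We reduce Problem (1) to systems (4) by block shift-and-invert. The algorithm keeps a frame $V$ of accepted vectors and an interval $[\ell,\ell+\Delta]$ containing the wanted eigenvalues of $C$. Each stage either raises the lower end or accepts enough vectors to lower the upper end. The number of stages is therefore independent of $k$. For an integer $p$, write $\phi(t)=(2-t)^{-p}$.

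**Algorithm 2** TSVR-EIGS

**Require:** $X_0,\beta,\tau,p$. Start with $V$ empty, $\ell=0$, $\Delta=2\beta$, and repeat:

1. Let $j=k-\mathrm{rank}(V)$ and $\mu=\ell+2\Delta$.
2. By $p$ block solves, compute $Y\approx Y^\star=\big(\Delta(\mu I-C)^{-1}\big)^pQX_0$, with columns in $\mathcal S$.
3. If $\Delta\le\tau$, append the top $j$ left singular vectors of $Y$ to $V$ and return $V$.
4. If $\sigma_j(Y)\ge2\phi(1/5)$, increase $\ell$ by $\Delta/5$. Otherwise append to $V$ the left singular vectors of $Y$ with singular value at least $\phi(2/5)$.
5. Replace $\Delta$ by $4\Delta/5$.

The one-sided variant uses (5) in place of Algorithm 1 for the solves.

### 5.1 THEORETICAL ANALYSIS

We begin with the SVRG epoch, following Garber et al. (2016).

**Lemma 5.1.** *If $0\le\mu\le5\beta$ and $\alpha=\gamma/(36\beta^2)$, then $m=\lceil36\beta^2/\gamma^2\rceil$ steps of (5) give $\mathbb E\|x_m-x^\star\|^2\le\frac12\|x^\star\|^2$. This takes $O(L+m)$ queries of either single type.*

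*Proof.* Since $\gamma\le\|M\|\le6\beta$, we have $\alpha\|M\|\le1$. By (3), the quantity $e_t=\mathbb E\|x_t-x^\star\|^2$ satisfies
$$e_{t+1}\le(1-\alpha\gamma)e_t+\tfrac{\alpha\gamma}{18}(e_t+e_0).$$
Hence $e_m\le(\exp(-17/18)+1/17)e_0\le e_0/2$.

Column queries implement (5) directly. With row queries, store $x_t=a_tb+QAy_t$ through the scalar $a_t$ and the vector $y_t$. One row query gives $D_tx_t$, and $y_{t+1}=(1-\alpha\mu)y_t+\alpha D_tx_t$. A final pass recovers $x_m$. ∎

The next lemma is the source of the speedup: its epoch length is linear in $1/\gamma$.

**Lemma 5.2.** *If $\mu=1\le\beta$, Algorithm 1 satisfies $\mathbb E\|\bar x-x^\star\|_M^2\le\frac12\|x^\star\|_M^2$. By rescaling, $\lceil14400\beta^2/(\mu\gamma)\rceil$ iterations suffice whenever $0<\mu\le\beta$.*

*Proof.* Put $K=I+M=2I-C$ and $N=K^2+M$. These matrices commute, and each of
$$I-2K^{-1},\qquad2M^{1/2}K^{-1},\qquad M^{1/2}N^{-1},\qquad KN^{-1}\tag{6}$$
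has norm at most $1$. Change variables to
$$\xi=Cx-w,\qquad\sigma=\xi+s-2K^{-1}\xi,$$
$$y=x-x^\star+2K^{-1}\xi-N^{-1}\sigma,\qquad u=v+KN^{-1}\sigma.$$
Define the noise terms
$$\eta_t=QA(I-D_t)v_t,\qquad\eta_t'=QA(D_t-I)(\xi_t+s_t),\qquad\chi_t=(I-2K^{-1})\eta_t+\eta_t'.$$
They have mean zero given the past. We have the identities
$$C(\xi+s)-2s=-K\sigma,\qquad b-x+w+s=-M(x-x^\star+2K^{-1}\xi)+\sigma.$$
With them, the iteration becomes
$$\begin{aligned}
\xi_{t+1}&=\xi_t+\alpha\eta_t,\\
\sigma_{t+1}&=(I-\alpha K)\sigma_t+\alpha\chi_t,\\
y_{t+1}&=y_t+\alpha u_t+\alpha(2K^{-1}\eta_t-N^{-1}\chi_t),\\
u_{t+1}&=u_t-\alpha My_t+\alpha KN^{-1}\chi_t.
\end{aligned}\tag{7}$$

Consider the potential
$$E_t=\|y_t\|_M^2+\|u_t\|^2+\|\xi_t\|^2+\|\sigma_t\|^2,\qquad E_0=\|x^\star\|_M^2.$$
Without noise, the cross terms between $y$ and $u$ cancel. Also $\alpha\|K\|\le1$. A noiseless step therefore multiplies $E_t$ by at most $1+\alpha^2\|M\|\le1+2\alpha^2\beta^2$.

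By (6), the noise adds at most the conditional expectation of $7\alpha^2(\|\eta_t\|+\|\eta_t'\|)^2$. We have $\|v_t\|\le\|u_t\|+\|\sigma_t\|$ and $\|\xi_t+s_t\|\le\|\sigma_t\|+2\|\xi_t\|$. Thus (3) gives
$$\mathbb E_t\|\eta_t\|^2\le2\beta^2E_t,\qquad\mathbb E_t\|\eta_t'\|^2\le5\beta^2E_t.$$
It follows that $\mathbb E_tE_{t+1}\le(1+100\alpha^2\beta^2)E_t$. Since $m\alpha^2\beta^2=1/900$, we get $\mathbb EE_t\le2E_0$ for all $t\le m$. In particular,
$$\mathbb E\|\eta_t\|^2\le4\beta^2E_0,\qquad\mathbb E\|\chi_t\|^2\le28\beta^2E_0.$$

Write $[z]=(\mathbb E\|z\|^2)^{1/2}$. Orthogonality of the martingale increments in (7) yields
$$[\xi_t]+[\sigma_t]\le\tfrac{2+\sqrt{28}}{30}\sqrt{E_0}\le0.25\sqrt{E_0}.$$
Let $\bar y$ be the average of $y_0,\dots,y_{m-1}$. Summing the last line of (7) gives
$$\alpha m[M\bar y]\le[u_m]+\tfrac{\sqrt{28}}{30}\sqrt{E_0}\le1.6\sqrt{E_0}.$$
Since $\alpha m\sqrt\gamma\ge4$, we obtain $[M^{1/2}\bar y]\le0.4\sqrt{E_0}$. The definition of $y$ and (6) now give $[M^{1/2}(\bar x-x^\star)]\le0.65\sqrt{E_0}$. ∎

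**Lemma 5.3.** *Let $\lambda\le\mu\le4\beta$ and $\gamma\ge\tau/2$. In each query model, $k$ systems (4) with the same matrix can be solved to relative error $\epsilon'$, with probability $1-\iota'$, using*
$$\tilde O\big(L(1+\sqrt{h/\tau})\log(2/(\epsilon'\iota'))\big)$$
*queries of width $k$.*

*Proof.* First suppose $\lambda\le\mu\le5\beta$ and $M\succeq(h/2)I$. We claim that an epoch costs $O(L)$ queries. In the one-sided models this is Lemma 5.1.

In the two-sided model, replace $A,\mu,c_i$ by $A+\nu I,\ \mu+\nu,\ 6(c_i+\nu)$. This leaves $M$ unchanged, and the new value of $\beta$ lies in $[6\beta,12\beta]$. Lemma 5.2 then applies, with epoch length $O(1+\beta^2/((\lambda+\nu)h))=O(L)$.

Repeated epochs reduce the expected squared error geometrically. Passing between the Euclidean norm and the $M$-norm costs logarithmically many extra epochs. This proves the lemma for one system when $h<2\gamma$.

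When $h\ge2\gamma$, apply the acceleration theorem to $\frac12x^\top Mx-b^\top x$. Its subproblems have matrix $(\mu+h)I-C\succeq hI$ with $\mu+h\le5\beta$, so each costs $\tilde O(L)$ queries.

The sampled indices do not depend on $b$, so all $k$ systems can share them. Markov's inequality and a union bound give the stated probability. ∎

For the outer loop, put $\Lambda=(10/9)^p$ and $\varepsilon=16/(\zeta\Lambda)$. Choose $p=\tilde O(1)$ so that
$$\delta^2:=2\beta k\varepsilon^2/\tau\le\min\{\epsilon,\ \zeta^2/4,\ \tau/(4\beta)\}.$$
As $\tau\le2\beta$, this implies $\varepsilon\le1/2$.

**Lemma 5.4.** *If $\|Y-Y^\star\|\le2^{-p}/\Lambda$ at every stage, Algorithm 2 returns $V$ with $\Theta(V)\le\epsilon$. All its systems satisfy the hypotheses of Lemma 5.3.*

*Proof.* Let $W$ hold the top $j$ eigenvectors of $C$, and $W_\perp$ the others. We prove by induction that, at the start of each stage,

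(a) $j\ge1$ and $\ell\le\lambda_j(C)\le\lambda_1(C)\le\ell+\Delta$;

(b) $\mathrm{tr}(U^\top AU)-\mathrm{tr}(V^\top AV)-\mathrm{tr}(W^\top AW)\le2\beta(k-j)\varepsilon^2$.

Both hold initially. By (b) and (2), $\Theta([V,W])\le\delta^2$. Together with interlacing, this gives
$$\sigma_j(W^\top X_0)\ge\zeta-\delta\ge\zeta/2,\qquad\lambda_{j+1}(C)\le\lambda_{k+1}+2\beta\delta^2\le\lambda_j(C)-\tau/2.\tag{8}$$
Let $\phi_i=\phi((\lambda_i(C)-\ell)/\Delta)$ be the eigenvalues of the filter in Step 2. By (a), $\phi_j\ge2^{-p}$. Hence
$$\tfrac\zeta4\phi_j\le\sigma_j(Y)\le2\phi_j,\qquad\|W_\perp^\top Y\|\le\phi_{j+1}+\phi_j/\Lambda.\tag{9}$$
Note also that $\phi(t+1/5)\ge\Lambda\phi(t)$ for $0\le t\le4/5$. There are three cases.

*The test in Step 4 succeeds.* Then $\phi_j\ge\phi(1/5)$ by (9), so (a) is preserved. Nothing in (b) changes.

*The test fails.* Then $\sigma_j(Y)<\phi(2/5)$, so the appended frame $V'$ has fewer than $j$ columns. By (9), $\phi_j\le\frac\varepsilon2\phi(2/5)$, and therefore $\|W_\perp^\top V'\|\le2\phi_j/\phi(2/5)\le\varepsilon$.

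Let $z\in\mathcal S$ be a unit vector orthogonal to $V'$. Then $\|Y^\top z\|\le\phi(2/5)$, so (8) gives
$$\tfrac\zeta2\,\|\mathrm{diag}(\phi_1,\dots,\phi_j)W^\top z\|\le\phi(2/5)+2\phi_j\le2\phi(2/5).$$
All eigenvalues of $C$ above $\ell+3\Delta/5$ belong to $W$. The component of $z$ on them thus has norm at most $4/(\zeta\Lambda)\le1/2$. Hence $z^\top Cz\le\ell+4\Delta/5$, which is the upper bound in (a). Interlacing preserves the lower bound.

*The algorithm stops.* Since $\Delta\le\tau$, (8) gives $\phi_j/\phi_{j+1}\ge(5/4)^p\ge\Lambda$. By (9), the appended frame again satisfies $\|W_\perp^\top V'\|\le\varepsilon$.

It remains to check (b) when $j'$ columns $V'$ are appended. Complete $V'$ to a $j$-frame $F$ by vectors of $\mathrm{range}(W)$ orthogonal to $V'$. Then $\|W_\perp^\top F\|_F^2\le j'\varepsilon^2$. By the upper bound in (2) applied to $C$, the frame $F$ loses at most $2\beta j'\varepsilon^2$ in trace against $W$. The new $W$ is an optimal completion of $V'$, so (b) persists. At termination, (b) and (2) give $\Theta(V)\le\epsilon$.

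Finally, (a) gives $\mu I-C\succeq\Delta I$ and $\mu\ge\lambda_j(C)\ge\lambda$. We always have $4\tau/5\le\Delta\le2\beta$ and $\ell+\Delta\le2\beta$, so $\mu\le4\beta$. ∎

There are $O(1+\log(2\beta/\tau))$ stages. Since $\|\Delta(\mu I-C)^{-1}\|\le1$, the errors of the $p$ solves in a stage add, and $\log(1/\epsilon')=\tilde O(1)$ suffices. A union bound over the solves gives the upper bound.

**Theorem 5.5.** *Under the assumptions of Section 3, Algorithm 2 returns $X\in\mathrm{St}(n,k)$ with $\Theta(X)\le\epsilon$, with probability at least $1-\iota$. It uses queries of width $k$, and its number of passes is*
$$\tilde O\Big(1+\frac{\nu}{\sqrt{(\lambda+\nu)\tau}}\Big)\quad\text{(two-sided)},\qquad\tilde O\Big(1+\sqrt{\frac\nu\tau}\Big)\quad\text{(one-sided)}.$$

As with SVRRG-EIGS, the memory is $O(nk)$ and each query is accompanied by $O(nk^2)$ arithmetic. A uniformly random start has $1/\zeta\le\mathrm{poly}(n/\iota)$ with probability $1-\iota$, so it costs only polylogarithmic factors in $n$.

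## 6 LOWER BOUNDS

We build a matrix whose top eigenvector is spread over an $L$-ary tree, in such a way that crossing an edge labelled $i$ requires a query to block $i$.

### 6.1 THE HARD MATRIX

Fix $\vartheta\in[L^{-1/2},1]$ and integers $J,q\ge1$, where $q$ is the query budget. Put
$$r=e^{-1/(2J)},\qquad T=J+1+\lceil6q/L\rceil.$$
Consider words $\omega$ over $\{1,\dots,L\}$ of length at most $T+J$. For each word $\omega$ and letter $i$, there is a coordinate $y_{\omega,i}$ in block $i$, belonging to the word $\omega$. For each nonempty word $\omega i$, there is a coordinate $z_{\omega i}$ in block $i$, belonging to the word $\omega i$.

Let $f_\omega=L^{-1/2}\sum_iy_{\omega,i}$. Define vectors $a,b$, indexed by nonempty words, by $a_{\omega i}=f_{\omega i}$ and $b_{\omega i}=ry_{\omega,i}$. For $x=(y,z)$, define the symmetric matrix $B$ by
$$x^\top Bx=(1+6\vartheta)\|x\|^2-\mathcal E(x),$$
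$$\mathcal E(x)=\|y\|^2-\|f\|^2+\kappa\|a-b\|^2+\|z-\theta(a+b)\|^2.$$
We take $(\kappa,\theta)=(\vartheta,0)$ in the one-sided models and $(\kappa,\theta)=(\vartheta^2,\vartheta)$ in the two-sided model. In the latter case the terms in $\langle a,b\rangle$ cancel, so a word is linked to its children only through $z$.

**Lemma 6.1.** *We have $B\succeq0$, $\|B\Pi_i\|\le13\vartheta$, $\lambda_1(B)=1+6\vartheta$, and $\lambda_1(B)-\lambda_2(B)\ge\kappa/(442J^2)$. The unit top eigenvector $u$ is proportional to the vector given by*
$$f_\omega=(r/\sqrt L)^{|\omega|},\qquad y_{\omega,i}=f_\omega/\sqrt L,\qquad z_{\omega i}=2\theta f_{\omega i}.$$

*Proof.* Write $B=P+R+6\vartheta I$, where $P$ is the orthogonal projector with $x^\top Px=\|f\|^2$ and
$$x^\top Rx=-\kappa\|a-b\|^2-\theta^2\|a+b\|^2+2\theta\langle z,a+b\rangle.$$
Since $\|a\|,\|b\|\le\|y\|$, we have $\|R\|\le6\vartheta$. Also $\|P\Pi_i\|=L^{-1/2}$. This proves the first two claims. The form $\mathcal E$ is nonnegative and vanishes on the stated vector, which identifies the top eigenpair.

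For the gap, restrict to the hyperplane $f_\emptyset=0$. Let $y^\perp_{\omega,i}=y_{\omega,i}-f_\omega/\sqrt L$, so that $\|y^\perp\|^2=\|y\|^2-\|f\|^2\le\mathcal E$. Define $(Sf)_{\omega i}=f_\omega/\sqrt L$ and $(Sf)_\emptyset=0$. Then $\|S\|\le1$, and
$$(1-r)\|f\|\le\|f-rSf\|\le\|a-b\|+\|y^\perp\|\le2\sqrt{\mathcal E/\kappa}.$$
As $1-r\ge1/(4J)$, we get $\|y\|\le9J\sqrt{\mathcal E/\kappa}$. Next, $\|z\|\le2\|y\|+\sqrt{\mathcal E}\le19J\sqrt{\mathcal E/\kappa}$. Thus $\|x\|^2\le442J^2\mathcal E/\kappa$ on a hyperplane, and the Courant–Fischer theorem gives the gap. ∎

Words of equal length carry equal squared mass of $u$. The total mass at length $l\ge1$ is proportional to $(1+4\theta^2)e^{-l/J}$, on a scale where the empty word has mass $1$. Consequently, lengths above $J$ carry mass at most $1/e$, and lengths at least $T$ carry mass at least $\frac12e^{-T/J}$. Let $x_0$ be the normalized restriction of $u$ to lengths at most $J$. Then $\langle x_0,u\rangle^2>1/2$.

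Given query indices $i_1,i_2,\dots$, call a word *reached at time $t$* if deleting its first $J+1$ letters leaves a subsequence of $i_1\cdots i_t$. Words of length at most $J+1$ are always reached.

**Lemma 6.2.** *In each model there are nested coordinate subspaces $\mathcal R_t$, with $x_0\in\mathcal R_0$, such that the $t$-th query maps $\mathcal R_{t-1}$ into $\mathcal R_t$. Every coordinate of $\mathcal R_t$ belongs to a word reached at time $t$. If $P_{\rm un}$ projects onto the coordinates of words not reached at time $q$, then*
$$\|P_{\rm un}u\|\ge\tfrac19e^{-3q/(JL)}.$$

*Proof.* Prefixes of reached words are reached. If $\omega$ is reached at time $t-1$, then $\omega i_t$ is reached at time $t$.

In the two-sided and column models, let $\mathcal R_t$ consist of the coordinates of reached words. In the two-sided model, the only entries of $B$ between different words join $y_{\omega,i}$ to $z_{\omega i}$. Both coordinates lie in block $i$, so either type of query uses this entry only when its index is $i$. In the column model, the only such entries join $y_{\omega,i}$ to $y_{\omega i,j}$. A column query moves from $\omega$ to $\omega i$ only if it reads $y_{\omega,i}$, which again requires index $i$.

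In the row model, give $y_{\omega,i}$ the label $\omega i$, and let $\mathcal R_t$ consist of the $y$-coordinates with reached labels. The $z$-coordinates are decoupled. A query with index $j$ writes only to coordinates $y_{\omega,j}$, and every source for such a coordinate has a label beginning with $\omega$. So $\omega$ was reached before the query, and $\omega j$ is reached after it.

Among words of length $J+1+l\ge T$, the reached fraction is at most
$$\binom qlL^{-l}\le\Big(\frac{eq}{lL}\Big)^l\le\frac12.$$
Since $T\le3J+6q/L$, we obtain $\|P_{\rm un}u\|^2\ge\frac14e^{-T/J}\ge\frac1{81}e^{-6q/(JL)}$. ∎

### 6.2 ARBITRARY ALGORITHMS

An algorithm may also query vectors outside $\mathcal R_t$, and may combine exact answers to isolate tiny components. We add decoys that make this useless.

Let $B_k$ be the direct sum of $k$ copies of $B$, and let $d$ be its dimension. Call it the *core*. Fix distinct numbers $t_0,\dots,t_q\in[0,1/2]$, and set
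$$\hat B=B_k\oplus\bigoplus_{l=0}^q(t_lB_k)^{\oplus K}.$$
Every summand inherits the partition into $L$ blocks. Let $\hat X_0$ have $x_0$ in the first copy of the core as its first column. Its other columns are $u$ in the other $k-1$ copies. Enlarge each $\mathcal R_t$ by all coordinates of these other copies. The projector $P_{\rm un}$ continues to act on the first copy.

Let $O$ be block diagonal, with independent Haar orthogonal matrices on the $L$ blocks. It commutes with every $\Pi_i$. The input is $A=O\hat BO^\top$ and $X_0=O\hat X_0$.

**Lemma 6.3.** *Fix a width $w$ and $\varepsilon>0$. If $K$ is large enough, then for every algorithm making $q$ queries of width $w$, the output $X\in\mathrm{St}(n,k)$ satisfies $\|P_{\rm un}O^\top X\|\le\varepsilon$ with probability at least $0.99$.*

*Proof.* Condition on the algorithm's own randomness. We sample $O$ gradually, keeping a subspace $\mathcal V=\bigoplus_i\mathcal V_i$ on which it has been revealed. Initially $\mathcal V_i=\mathrm{range}(\Pi_i\hat X_0)$. Conditionally on what has been revealed, $O$ is a uniform isometry from $\mathcal V_i^\perp$ to $(O\mathcal V_i)^\perp$ within block $i$, independently across blocks.

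Take independent standard Gaussian vectors $g_1,\dots,g_G\in\mathbb R^n$, where $G=wq+k$, one for each query or output column. Suppose the algorithm submits its $j$-th column $v$. If $\Pi_iv$ has a nonzero component orthogonal to $O\mathcal V_i$, the preimage of that component has a uniform direction in $\mathcal V_i^\perp$. We sample this direction by projecting $\Pi_ig_j$ onto $\mathcal V_i^\perp$, and add $\Pi_ig_j$ to $\mathcal V_i$. After doing so for all $i$, we have $O^\top v\in\mathcal V$.

To answer a query, apply the corresponding block of $\hat B$ to these preimages. Add the block components of the results to $\mathcal V$, and reveal their images under $O$. This procedure generates the correct joint law.

By induction and Lemma 6.2, after $t$ queries every vector of $\mathcal V$ has the form
$$v'+\sum_{j=1}^Gp_j(\hat B)g_j,\qquad v'\in\mathcal R_t.\tag{10}$$
Here each $p_j(\hat B)$ is a linear combination of products of the $\Pi_i$ and at most $t$ factors $\hat B$. In particular, each column of $O^\top X$ has this form with $t=q$.

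For such a column, let $\mathcal P(t)=[p_1(tB_k),\dots,p_G(tB_k)]\in\mathbb R^{d\times dG}$. This is a polynomial in $t$ of degree at most $q$. Lagrange interpolation gives
$$\|\mathcal P(1)\|_F^2\le\Gamma\sum_{l=0}^q\|\mathcal P(t_l)\|_F^2,$$
where $\Gamma$ depends only on $t_0,\dots,t_q$.

Stack the core components of the $g_j$ into $g\in\mathbb R^{dG}$. Stack their components in the $K$ copies of $t_lB_k$ into a Gaussian matrix $H_l\in\mathbb R^{dG\times K}$. For large $K$, Markov's inequality and the law of large numbers show that, with probability at least $0.99$,
$$\|g\|^2\le200dG\qquad\text{and}\qquad H_lH_l^\top\succeq\tfrac K2I\quad\text{for all }l.$$
This event does not involve the coefficients of the $p_j$, so their adaptive choice does not matter.

On this event, the decoy part of the unit vector (10) gives
$$1\ge\sum_l\|\mathcal P(t_l)H_l\|_F^2\ge\frac K{2\Gamma}\|\mathcal P(1)\|_F^2.$$
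Since $P_{\rm un}v'=0$, the unreached part of the column has norm at most $\|\mathcal P(1)g\|\le20\sqrt{\Gamma dG/K}$. This is below $\varepsilon/\sqrt k$ for large $K$. ∎

Combining the three lemmas gives the lower bound.

**Theorem 6.4.** *Fix a query model and integers $L,k,w,q\ge1$. Let $\nu>0$, $0\le\lambda\le\sqrt L\nu/13$ and $0<\tau\le10^{-5}h$. There are a dimension, a partition and a distribution of inputs satisfying*
$$A\succeq0,\qquad\|A\Pi_i\|\le\nu,\qquad\lambda_k\ge\lambda,\qquad\lambda_k-\lambda_{k+1}\ge\tau,\qquad\Theta(X_0)<\tfrac12,$$
*on which every randomized algorithm making $q$ queries of width $w$ has, with probability at least $0.99$,*
$$\Theta(X)\ge\frac1{100}\exp\Big(-3600\,\frac qL\sqrt{\frac\tau h}\Big).$$
*Hence accuracy $\epsilon\le10^{-3}$ requires $\Omega(\sqrt{h/\tau}\,\log(1/\epsilon))$ passes.*

*Proof.* Take $\vartheta=\min\{1,\nu/(13\lambda)\}$ and $J=\lfloor\sqrt{h/\tau}/300\rfloor\ge1$. Multiply the matrix of Section 6.2 by $\nu/(13\vartheta)\ge\lambda$.

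By Lemma 6.1, the block norms are at most $\nu$ and $\lambda_1=\lambda_k\ge\lambda$. The decoys have eigenvalues at most $\lambda_k/2$. In each model $\kappa\nu/(13\vartheta)\ge h/169$, so the gap is at least $h/(169\cdot442J^2)\ge\tau$. Also $\Theta(X_0)=1-\langle x_0,u\rangle^2<1/2$.

Apply Lemma 6.3 with $\varepsilon=\frac1{90}e^{-3q/(JL)}$. With $u$ in the first copy of the core, Lemma 6.2 gives
$$\sqrt{\Theta(X)}\ge\|(I-XX^\top)Ou\|\ge\|P_{\rm un}u\|-\varepsilon\ge\tfrac1{10}e^{-3q/(JL)}.$$
The claim follows from $J\ge\sqrt{h/\tau}/600$. ∎

Since $\lambda_k\le\sqrt L\nu$ always holds, the theorem covers the feasible range of $\lambda$ up to a constant. For $\tau>10^{-5}h$, Theorem 5.5 already needs only polylogarithmically many passes. For small $\tau$, the ratio of the one-sided to the two-sided complexity is $\sqrt{1+\lambda/\nu}$ up to logarithms, which reaches order $L^{1/4}$.

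## 7 Conclusion

We determined, up to logarithmic factors, the number of block reads needed to find the top eigenvectors of a partitioned symmetric matrix. Columns alone and rows alone are equally powerful, while the two together are polynomially more powerful, because rows reveal the error made in sampling columns. We have not optimized the constants or logarithms, and we have not tested TSVR-EIGS numerically. The lower bounds concern dimension-free query complexity and use very large blocks. Some condition on block size is unavoidable, since one pass over single columns reveals the whole matrix. How small the blocks can be remains open.
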